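# Max Flow and Min Cut with bounded-length paths: approximation beyond the integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract** We study integral Max Flow and Min Cut when only paths of at most $B$ arcs count. Mahjoub and McCormick gave a $B$-approximation algorithm for both problems, and both linear relaxations have integrality gap $\Theta(B)$. We show that the flow problem can nevertheless be approximated within $o(B)$, in directed and undirected networks with arbitrary capacities. For every fixed $B\ge4$ we give a polynomial algorithm with ratio $O(B\log\log B/\log B)$. When $B$ is part of the input, we give for every $\delta>0$ a randomized polynomial algorithm with ratio $\delta B$ for all sufficiently large $B$. We also show that, assuming the Unique Games Conjecture, the undirected cut problem is NP Hard to approximate within $\Omega(B)$ for large fixed $B$. The previous bound under this assumption was $\Omega(\sqrt B)$.

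**Mathematics Subject Classification** 90B10 · 90C27 · 68W25

## 1 Introduction

Ordinary Max Flow and Min Cut have integral optimal solutions, and one algorithm finds both. Once paths may have at most $B$ arcs, integrality is lost and the integral problems become NP Hard. Mahjoub and McCormick [17, Theorem 2.1] showed that one primal–dual algorithm still approximates both within a factor $B$. Both integrality gaps are $\Theta(B)$, so no analysis that compares a solution with the linear relaxation can improve the order of this ratio. They left open what a tighter formulation or another kind of algorithm could achieve.

There is reason to expect that the answer is only a constant factor. The flow problem asks us to pack sets of size at most $B$, and general set packing is hard to approximate within $\Omega(B)$ [15]. Short paths do have more structure than arbitrary sets, since we can change from one path to another where they meet. The difficulty is that the new path may be too long.

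In this paper we show that this structure is enough to pass the integrality gap. For any integer $k$ with $4\le k\le B$, we give a randomized algorithm for the flow problem with ratio
$$O\!\left(\frac{B\log\log k}{\log k}\right)$$
and running time $I^{O(k)}$, where $I$ is the input size (Theorem 3.8). To our knowledge, all earlier ratios in terms of $B$ alone were linear.

Secondly, we show that under the Unique Games Conjecture the cut problem admits no such improvement, even in undirected graphs (Theorem 4.1). Under that conjecture, and if P $\ne$ NP, the two problems therefore have different orders of approximability although their integrality gaps have the same order. Both results are asymptotic in $B$, and we have not tried to make the constants small.

## 2 Bounded-length flows and cuts

### 2.1 The two problems

We are given a directed or undirected network with source $s$, sink $t$ and integer capacities $u_e$. Let $\mathcal P(B)$ be the set of $s$–$t$ paths with at most $B$ arcs. Following [17], *Int Max BPF* is the problem
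$$\max\Big\{\sum_{P\in\mathcal P(B)}x_P\ :\ \sum_{P\ni e}x_P\le u_e\ \text{ for all } e,\quad x\ge0 \text{ and integral}\Big\},$$
and *Max BPF* is its linear relaxation. A *$B$-path cut* (BPC) is a set of arcs meeting every path of $\mathcal P(B)$, and *Int Min BPC* asks for one of minimum capacity.

We use two results from [17]. One is the $B$-approximation algorithm. The other is that Max BPF has a compact formulation, from which an optimal flow on polynomially many paths can be found in polynomial time.

A randomized algorithm has ratio $\rho$ if it always returns a feasible flow and the expected value of this flow is at least $1/\rho$ times the optimum. Logarithms have base 2.

### 2.2 Review of related work

Lovász et al. [16] began the study of disjoint short paths. For node-disjoint paths they bound the ratio between the cut and packing numbers by about $B/2$. Itai et al. [12] prove NP Hardness of packing for $B\ge5$, and Bley [5] proves APX-hardness. Baier et al. [3] give examples where Max BPF has integrality gap $\Omega(B)$.

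For fixed $B$ one can list all short paths and apply a set packing algorithm. Cygan's local search [7] gives ratio $(B+1)/3+\delta$, and a recent preprint [19] places the threshold for set packing at about $B/4$. This approach cannot give $o(B)$: Lee et al. [15] rule out ratio $B/(12+\delta)$ for set packing with large $B$, unless NP $\subseteq$ BPP.

Guruswami et al. [10] show that the directed flow problem on $m$ arcs is NP Hard to approximate within $m^{1/2-\delta}$, using polynomially large $B$. This is sometimes quoted as $\Omega(B)$-hardness, for example in the introduction of [11]. However, the bound in [10] loses a factor $m^\delta$, which leaves room for the sublogarithmic saving obtained here.

For Int Min BPC, Chlamtáč and Kolman [6] obtain ratio $11B/25+O(1)$. Under Khot's Unique Games Conjecture [13], Lee [14] proves hardness $\Omega(B)$ for node cuts and for directed arc cuts, but only $\Omega(\sqrt B)$ for undirected edge cuts. He asks whether the edge version has better algorithms. Section 4 answers this up to a constant factor. A proof of the conjecture has been announced [18], but we keep it as a hypothesis.

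## 3 Int Max BPF can be approximated within $o(B)$

The algorithm starts with a min-cost flow. If this flow has few paths, then its paths are crossed many times by those of an optimal solution, and they carry many units of dual price. Each unit of price on a walk saves it one unit of length. Hence we can arrive on one crossing path, follow the min-cost flow for a while, and leave on another crossing path without exceeding $B$.

We call such a configuration a *switch*. We find many switches by enumeration, and connect them to the source by one flow and to the sink by another. These two flows may collide. A random choice, which uses the many ways of passing through each switch, avoids the collisions.

### 3.1 Disjoint paths, prices, and levels

We may assume that $B$ is less than the number of nodes, since otherwise we have ordinary Max Flow. Compute an optimal solution of Max BPF, say on $\mu$ paths. If its value is at least $2\mu$, then rounding down is a 2-approximation. Otherwise we replace each arc $e$ by $\min(u_e,2\mu)$ parallel unit arcs, which does not change the integral optimum.

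Now build a digraph $D$ whose set $V$ of *ordinary* nodes is the set of these unit arcs. Put in $e\to f$ when $e$ ends where $f$ begins. In the undirected case, put it in when $e$ and $f$ share an end. Each $e$ leaving $s$ gets its own *source* node with one arc into $e$, and each $e$ entering $t$ gets its own *sink* node with one arc from $e$. (In the undirected case, use the edges incident to $s$ and $t$.) Let $S$ and $T$ be the sets of sources and sinks, and delete all nodes not reachable from $S$.

For a walk $W$ in $D$, let $|W|$ be its number of visits to ordinary nodes. An $S$–$T$ walk is *short* if $|W|\le B$. From now on "disjoint" means node-disjoint in $D$. The unit arcs on a short walk contain a path of $\mathcal P(B)$, so our task is to find many disjoint short walks. Let $\nu$ be the maximum possible number, which is the optimal value of Int Max BPF. Sums along a walk are taken with multiplicity.

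**Lemma 3.1** *In polynomial time we can find a family $\mathcal A$ of disjoint short paths and integer prices $p(v)\ge0$, $v\in V$, with the following properties.*

1. *Every $S$–$T$ path $P$ has $|P|+p(P)\ge B+1$, with equality for $P\in\mathcal A$.*
2. *Every node of positive price lies on a path of $\mathcal A$.*

*In particular, $p(V)\le B|\mathcal A|$.*

*Proof* Split each ordinary node into an arc of capacity 1 and cost 1. Give the arcs of $D$ infinite capacity and cost 0. Merge the sources, merge the sinks, and add a return arc of infinite capacity and cost $-(B+1)$. Compute an integral min-cost circulation and integral optimal potentials. Let $p(v)$ be the negative part of the reduced cost of the arc for $v$. It is positive only if that arc is saturated.

After adding $p$ to the costs, all reduced costs are non-negative, and they vanish on arcs with flow. This gives the inequality in property 1. It also shows that the circulation decomposes into cycles through the return arc, which correspond to disjoint paths satisfying equality. Let $\mathcal A$ consist of those paths with $p(P)>0$. They are short, and each has $p(P)\le B$. □

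For $v\in V$ put $w(v)=1+p(v)$, and let $\pi(v)$ be the minimum of $w(P)$ over all $S$–$v$ paths $P$. Sources and sinks have $w=0$. Put $\pi=0$ on $S$ and $\pi=B+1$ on $T$. From now on the *cost* of an arc of $D$ is
$$c(u,v)=\pi(u)+w(v)-\pi(v).$$
Costs are non-negative; for arcs into $T$ this follows from Lemma 3.1. By telescoping, every $S$–$T$ walk satisfies
$$|W|=B+1+c(W)-p(W).\tag{1}$$
Also, every arc with an ordinary head satisfies
$$\pi(v)\ge\pi(u)+1-c(u,v).\tag{2}$$

We next fix the parameters. Let $J$ be the largest integer with $(3\cdot4^J)^9\le k$. If $J$ is below a suitable absolute constant, then $k$ is bounded and the $B$-approximation of [17] already has the required ratio. So assume that $J$ is large, and put
$$\varepsilon=\frac1{100},\qquad K=3\cdot4^J,\qquad \gamma=\Big\lfloor\frac{\varepsilon J}{20\log J}\Big\rfloor,\qquad \sigma=\frac{8\gamma}{\varepsilon},\qquad \ell=16\gamma K.$$
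Since $J$ is large and $B\ge K^9$, we have
$$\gamma\ge1,\qquad 4\sigma\le2^J,\qquad \ell+K(\ell+\sigma)\le K^3,\qquad 2\ell\le B,\qquad 3\sigma+3\le B.\tag{3}$$
Our goal is to find $\Omega(\gamma\nu/B)$ disjoint short walks.

We divide $D$ into levels by shifting, as in Baker [4]. For $\theta\in\{0,\dots,\ell-1\}$, the *level* of $v\in V$ is $\lfloor(\pi(v)+\theta)/\ell\rfloor$. Sources have level $-\infty$ and sinks have level $+\infty$. Let $D_\theta$ be $D$ without the arcs that lead to a lower level. By (2), a path of cost $c$ inside one finite level has at most $\ell+c$ nodes.

### 3.2 There are many switches

A *switch* of $D_\theta$ at an integer level $i$ consists of:

- a path of cost zero inside level $i$, called the *rail*;
- distinct nodes $r_1,\dots,r_K$ of positive price, in this order on the rail, called the *anchors*;
- disjoint paths $Q_1,\dots,Q_K$ of cost at most $\sigma$ each, with $r_a\in Q_a$, called the *members*.

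We require each member to start at a node below level $i$ (its *entry*), to end at a node above level $i$ (its *exit*), and to have all its other nodes in level $i$. A member may meet the rail several times. The *core* of the switch is the set of level-$i$ nodes on its rail and members. The rail has at most $\ell$ nodes, and by (3) the core has at most $K^3$ nodes.

The next lemma is where we use an integral optimum in place of a fractional one.

**Lemma 3.2** *Suppose that $|\mathcal A|\le\gamma\nu/B$. Then for some $\theta$ there are $n^*\ge\nu/(8K)$ switches in $D_\theta$ with disjoint rails, whose members lie, one each, on $Kn^*$ disjoint $S$–$T$ paths of $D_\theta$ of cost at most $\varepsilon\sigma/4$.*

*Proof* Take $\nu$ disjoint short paths. By (1), each such path $Q$ has $p(Q)\ge c(Q)+1\ge1$. Their total price is at most $p(V)\le\gamma\nu$. Hence at least $\nu/2$ of them have cost at most $2\gamma=\varepsilon\sigma/4$.

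By (2), an arc $(u,v)$ is missing from $D_\theta$ for at most $c(u,v)$ values of $\theta$. Since $2\gamma\le\ell/2$, some $D_\theta$ contains at least $\nu/4$ of these cheap paths. Choose a node of positive price on each of them. The chosen nodes are distinct and lie on paths of $\mathcal A$.

A path of $\mathcal A$ has cost zero, so $\pi$ increases along its ordinary nodes and stays in $[1,B+1]$. The levels therefore cut these nodes into at most $B/\ell+2\le2B/\ell$ subpaths. In total there are at most $2\gamma\nu/\ell=\nu/(8K)$ such subpaths. On each one, collect the chosen nodes into consecutive groups of $K$. At most $\nu/8$ chosen nodes are left over, so there are at least $\nu/(8K)$ groups.

Each group forms the anchors of a switch. Its rail is the part of the path of $\mathcal A$ from the first anchor to the last. For each anchor, the member is the part of its cheap path lying in that level, extended by one node at each end. This is a subpath because levels never decrease in $D_\theta$. □

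### 3.3 Connecting the switches to the terminals

Fix $\theta$. For a node set $X$, let $f^-(X)$ be the maximum of $\sum_P(\sigma-c(P))$ over all families of disjoint $S$–$X$ paths in $D_\theta$. One-node paths are allowed. Define $f^+(X)$ in the same way using $X$–$T$ paths. Both functions are monotone and vanish on $\emptyset$, and adding a node to $X$ increases them by at most $\sigma$. The following is a standard substitution property of network flows (see [9]).

**Lemma 3.3** *The functions $f^-$ and $f^+$ are submodular and can be evaluated in polynomial time.*

*Proof* By symmetry we treat $f^-$. Give every node capacity one by splitting it. Add a node $z$, arcs of cost zero from $z$ to the sources, and an arc $(v,z)$ of cost $-\sigma$ for each $v\in X$. The minimum cost of a circulation is then $-f^-(X)$.

Let $a$ and $b$ be optimal circulations for $X\cup Y$ and $X\cap Y$. Decompose $a-b$ conformally into simple cycles. Each cycle uses at most one arc $(v,z)$ forwards. It uses such an arc backwards only if $v\in X\cap Y$. Let $d$ be the sum of the cycles that use an arc $(v,z)$ with $v\in X\setminus Y$. Then $b+d$ is feasible for $X$ and $a-d$ is feasible for $Y$. Their total cost equals that of $a$ and $b$, which proves submodularity. □

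We now build a list of switches. Let $X^-$ and $X^+$ be the sets of entries and exits of the listed switches. A node is *full* if it lies in $K^3$ of their cores.

> **Greedy Algorithm for Switches**
>
> Start with the empty list.
>
> While some switch has no full node in its core, and adding it would increase both $f^-(X^-)$ and $f^+(X^+)$ by at least $(1-\varepsilon)\sigma K$, add it to the list.

Since $f^-\le\sigma|S|$, there are at most $|S|$ iterations. A switch is described by $O(K^3)$ nodes, so enumeration performs an iteration in time $I^{O(k)}$. Let $n$ be the final length of the list. The analysis follows the usual pattern for greedy submodular maximization [8].

**Lemma 3.4** *If $|\mathcal A|\le\gamma\nu/B$ and $\theta$ is as in Lemma 3.2, then $Kn\ge\nu/3232$.*

*Proof* Consider the $n^*$ switches of Lemma 3.2. For such a switch $g$, let $\Delta_g\le\sigma K$ be the increase of $f^-$ when its entries are added to the final $X^-$. The initial parts of the cheap paths show that the set of all $Kn^*$ entries has $f^-$-value at least $(1-\varepsilon/4)\sigma Kn^*$. Monotonicity and submodularity give
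$$\sum_g\Delta_g\ge(1-\varepsilon/4)\sigma Kn^*-\sigma Kn.$$
Thus the non-negative numbers $\sigma K-\Delta_g$ sum to at most $\sigma K(\varepsilon n^*/4+n)$, and at most $n^*/4+n/\varepsilon$ of them exceed $\varepsilon\sigma K$. The same bound holds for $f^+$.

There are at most $n$ full nodes. Each lies in at most two of the $n^*$ cores, once on a rail and once on a member. None of the $n^*$ switches can be added, so
$$n^*\le n^*/2+2n/\varepsilon+2n.$$
Hence $n\ge n^*/404$, and the bound follows from Lemma 3.2. □

From now on we consider only listed switches, and members of different switches count as different objects. Take a family of paths attaining $f^-(X^-)\ge(1-\varepsilon)\sigma Kn$. It has at least $(1-\varepsilon)Kn$ paths, and each has cost at most $\sigma$. Assign each path to one member whose entry is its last node, and call it the *feeder* of that member. In the same way, $f^+(X^+)$ gives *drains* starting at exits.

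A member is *linked* if it has both a feeder and a drain. At most $2\varepsilon Kn$ members are not linked, and we discard their feeders and drains. We record three facts.

**(F1)** Feeders are pairwise disjoint, and so are drains. For a switch at level $i$, its feeders lie below level $i$, its core lies in level $i$, and its drains lie above level $i$.

Write $y\to x$ if the drain of member $y$ meets the feeder of member $x$. By (F1), $x$ and $y$ then belong to different switches. Let $d(y,g)$ be the number of members $x$ of switch $g$ with $y\to x$.

**(F2)** Each $x$ has at most $2B$ members $y$ with $y\to x$, and each $y$ has $\sum_g d(y,g)\le2B$.

Indeed, a linked member together with its feeder and drain is an $S$–$T$ walk of cost at most $3\sigma$. By (1) and (3) this walk has at most $2B$ nodes, and (F2) follows from disjointness.

Two different switches *interfere* if the core of one meets the core, a feeder, or a drain of the other.

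**(F3)** On average, a switch interferes with at most $4K^6$ others.

To see this, note that a node of a core lies in at most $K^3-1$ other cores, one feeder, and one drain. So there are at most $nK^3(K^3+1)$ interfering pairs.

### 3.4 Choosing disjoint walks

Let $h=2^j$ with $J<j\le2J$. Divide the members of each switch, in the order of their anchors, into *blocks* of $3h$ members. The *track* of a block is the part of the rail from its first anchor to its last.

Let $x$ be a linked member in the first third of a block, and $y$ a linked member in its last third. Define the walk $W(x,y)$ to follow the feeder of $x$, then $x$ up to its anchor, then the track up to the anchor of $y$, then the rest of $y$, and finally the drain of $y$. This walk has cost at most $4\sigma\le h$. It visits more than $h$ anchors, so its price exceeds $h$. By (1), $W(x,y)$ is short.

Put
$$\alpha=\frac{\varepsilon}{16\gamma},\qquad q=\frac{\gamma h}{\alpha B}=\frac{1600\gamma^2h}{B}\le\frac{K^2}{B}<1.$$

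> **Random Selection Algorithm**
>
> 1. Choose $j$ uniformly from $\{J+1,\dots,2J\}$. *Select* each switch independently with probability $q$. Make each block of a selected switch *active* independently with probability $\alpha$.
>
> 2. Call a member $x$ of an active block of switch $g$ *usable* if
>    - (a) $x$ is linked;
>    - (b) no selected switch interferes with $g$;
>    - (c) $x$ meets the track of no other active block of $g$;
>    - (d) $d(x,g')\le J^3h$ for every selected switch $g'$.
>
> 3. *Mark* each usable member in the last third of an active block independently with probability $1/h$. Call $x$ *free* if no marked $y$ has $y\to x$.
>
> 4. For each active block that has a usable free member $x$ in its first third and a marked member $y$, output one such walk $W(x,y)$.

**Lemma 3.5** *The output walks are disjoint.*

*Proof* Take two output walks. Their feeders are disjoint, and so are their drains. The feeder of either one avoids the drain of the other, because the feeder belongs to a free member and the drain to a marked one.

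It remains to consider the parts of the walks in the cores. If the walks come from different switches, then (b) shows that the core part of each avoids all of the other walk. If they come from the same switch, then the core parts avoid the feeders and drains by (F1). The core parts also avoid each other: the members are disjoint, the two tracks are disjoint, and (c) keeps the members of each walk off the track of the other. □

A member may be free only with probability exponentially small in $\gamma$. A block offers $h$ candidates, which is far more than we need if they behave independently. The danger is a single drain that meets a large share of their feeders. We measure this danger as follows. For $d(y,g)\ge1$ put
$$L(y,g)=1+\max\Big\{0,\ \log\frac{h}{d(y,g)}\Big\}.$$
For a member $x$ of switch $g$ put
$$\lambda(x)=\sum_{y\text{ usable},\ y\to x}\frac{2}{h\,L(y,g)}.$$
A member is *good* if it is usable and $\lambda(x)\le1$. An active block is *good* if at most $h/2$ of its members are not good. These properties depend only on Step 1.

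**Lemma 3.6** *The expected number of good blocks is at least $\gamma Kn/(5B)$.*

*Proof* Let $\varphi_j(x)$ be the probability that $x$ is not good, given $j$ and given that the block of $x$ is active. We claim that the average of $\varphi_j(x)$, over all $J$ values of $j$ and all $Kn$ members, is at most $6\varepsilon$. We bound each cause of failure in turn.

Condition (a) fails for at most a $2\varepsilon$ fraction of the members.

By (F3), condition (b) fails with average probability at most $4K^6q\le4K^8/B\le\varepsilon$.

The members of a switch are disjoint and its rail has at most $\ell$ nodes. So a member meets at most $\ell/K$ tracks on average, and (c) fails with average probability at most $\alpha\ell/K=\varepsilon$.

By (F2), at most $2B/(J^3h)$ switches $g'$ have $d(x,g')>J^3h$, and the switch of $x$ is not among them. So (d) fails with probability at most $3200\gamma^2/J^3\le\varepsilon$.

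Finally consider $\lambda(x)$, where $x$ belongs to $g$. A member $y$ with $y\to x$ belongs to another switch, so its block is active with conditional probability $q\alpha=\gamma h/B$. Since $g$ is selected, $y$ can be usable only if $d(y,g)\le J^3h$. The conditional expectation of $\lambda(x)$ is therefore at most
$$\frac{2\gamma}{B}\sum_{y\to x}\frac{\mathbf 1[d(y,g)\le J^3h]}{L(y,g)}.\tag{4}$$
Fix $y$, and note that $d=d(y,g)$ does not depend on $j$. At most $3\log J+1$ values of $j$ have $h<d\le J^3h$, and each contributes 1 to the sum. Among the values with $h\ge d$, the $i$th smallest has $L(y,g)\ge i$. The total contribution of $y$ over all $j$ is thus at most
$$3\log J+1+\sum_{i=1}^J\frac1i\le5\log J.$$
By (F2), the average of (4) over $j$ is at most $20\gamma(\log J)/J\le\varepsilon$. By Markov's inequality, $\lambda(x)>1$ has average probability at most $\varepsilon$. This proves the claim.

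Given $j$, the expected number of active blocks is
$$\frac{Kn}{3h}\cdot\frac{\gamma h}{B}=\frac{\gamma Kn}{3B}.$$
The expected number of active blocks that are not good is at most
$$\frac2h\cdot\frac{\gamma h}{B}\sum_x\varphi_j(x).$$
By the claim, this averages over $j$ to at most $12\varepsilon\gamma Kn/B$. The lemma follows since $1/3-12\varepsilon>1/5$. □

**Lemma 3.7** *Given the outcome of Step 1, each good block outputs a walk with probability at least $1/18$.*

*Proof* Let the block belong to switch $g$, and let $U$ be the set of good members in its first third. Then $h/2\le|U|\le h$. We apply the second moment method to
$$Z=\sum_{x\in U}\frac{\mathbf 1[x\text{ is free}]}{\Pr(x\text{ is free})},\qquad \mathbb EZ=|U|.$$
Let $Y_x$ be the set of members $y$ that are eligible for marking and satisfy $y\to x$. Since $(1-1/h)^h\ge1/4$,
$$\mathbb EZ^2=\sum_{x,x'\in U}(1-1/h)^{-|Y_x\cap Y_{x'}|}\le\sum_{x,x'\in U}2^{2|Y_x\cap Y_{x'}|/h}.$$

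Fix $x\in U$. For $y\in Y_x$ write $L_y=L(y,g)$ and $\omega_y=2/(hL_y)$. Then $\sum_{y\in Y_x}\omega_y\le\lambda(x)\le1$, and the exponent above equals $\sum_{y\in Y_x\cap Y_{x'}}\omega_yL_y$. Jensen's inequality, with the unused weight placed at exponent zero, gives
$$2^{2|Y_x\cap Y_{x'}|/h}\le1+\sum_{y\in Y_x\cap Y_{x'}}\omega_y2^{L_y}.$$
A given $y$ lies in $Y_{x'}$ for at most $\min\{h,d(y,g)\}$ members $x'\in U$, while $2^{L_y}=2h/\min\{h,d(y,g)\}$. Summing over $x'$ therefore gives at most
$$|U|+2h\sum_{y\in Y_x}\omega_y\le3h.$$
Hence $\mathbb EZ^2\le3h|U|$, and
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{|U|}{3h}\ge\frac16.$$

The last third of the block has at least $h/2$ usable members, so one of them is marked with probability at least $1-e^{-1/2}>1/3$. This event is independent of $Z$, which depends only on marks in other switches. □

### 3.5 The approximation ratio

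The complete algorithm computes $\mathcal A$, runs the Greedy Algorithm and Random Selection for every $\theta$, and returns the largest of these families, including $\mathcal A$.

**Theorem 3.8** *For every integer $k$ with $4\le k\le B$, this is a randomized $O(B\log\log k/\log k)$-approximation algorithm for Int Max BPF, in directed and undirected networks. It runs in time $I^{O(k)}$. Both hidden constants are absolute.*

*Proof* The output is feasible by Lemmas 3.1 and 3.5. The running time is dominated by the enumeration of switches.

If $|\mathcal A|>\gamma\nu/B$, then $\mathcal A$ already gives ratio $B/\gamma$. Otherwise take $\theta$ as in Lemma 3.2. By Lemmas 3.4, 3.6 and 3.7, the expected number of walks found for this $\theta$ is at least
$$\frac{\gamma Kn}{90B}\ge\frac{\gamma\nu}{3\cdot10^5\,B}.$$
Since $J=\Theta(\log k)$, we have $\gamma=\Theta(\log k/\log\log k)$, which gives the ratio. □

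**Corollary 3.9** *The following hold for Int Max BPF in directed and undirected networks.*

1. *For every fixed $B\ge4$ there is a deterministic polynomial algorithm with ratio $O(B\log\log B/\log B)$.*
2. *For every $\delta>0$ there are a constant $B_0$ and a randomized polynomial algorithm, with $B$ part of the input, whose ratio is at most $\delta B$ whenever $B\ge B_0$.*

*Proof* For part 2, take $k=B_0$ to be a sufficiently large constant.

For part 1, take $k=B$ and try every $j$. Toss in advance one coin for each switch, block and member. Every node lies in at most $K^3$ cores, and feeders and drains have at most $2B$ nodes, so each switch interferes with $B^{O(1)}$ others. Together with (F2), this shows that whether a given block outputs a walk depends on only $B^{O(1)}$ coins. For fixed $B$ we can thus compute conditional expectations of the output size by enumeration. We then fix the coins one at a time without decreasing the expectation. □

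The saving resembles the logarithmic gain for independent sets in triangle-free graphs [1]. Here the conflicts among short paths can be dense, and the choice of routes through a switch takes the place of sparsity. Note that the ratio in part 1 is asymptotically smaller than both the integrality gap [3] and the hardness bound for set packing [15].

## 4 Undirected Int Min BPC is Unique Games hard within $\Omega(B)$

We now turn to cuts, with fresh notation. A *unique game* consists of a graph $(U,F)$, a label set $[R]=\{1,\dots,R\}$, and permutations $\rho_{vw}=\rho_{wv}^{-1}$ of $[R]$ for $vw\in F$. A labeling $\lambda$ satisfies $vw$ if $\rho_{vw}(\lambda(v))=\lambda(w)$. The *value* of the game is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture [13] says that for every $\eta>0$ there is an $R$ for which it is NP Hard to distinguish value at least $1-\eta$ from value at most $\eta$.

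We use the following case of a theorem of Austin [2, Theorem 1.1]. *For every compact interval $X$ and every $\delta>0$ there is an integer $\kappa\ge1$ such that, for all $R$, every function on $X^R$ that is 1-Lipschitz in the maximum norm is within $\delta$ of a function of at most $\kappa$ coordinates. Here distance is measured in $L_1$ of the uniform probability measure.*

Put $r=\lceil B/9\rceil$. Given a unique game, make a network with nodes $s$, $t$, and $(i,v,x)$ for $0\le i\le r$, $v\in U$ and $x\in[r]^R$. We call $i$ the *layer*. For $vw\in F$, define $\tau_{vw}x$ by
$$(\tau_{vw}x)_{\rho_{vw}(a)}=x_a+9\pmod r.$$
There are four types of edges.

1. Join $s$ to every node of layer 0, and $t$ to every node of layer $r$.
2. Join $(i,v,x)$ to $(i+1,v,x)$ by a new path of ten edges.
3. Join $(i,v,x)$ to $(i,v,x')$ whenever $\|x-x'\|_\infty=1$.
4. For each $i<r$ and each ordered pair $(v,w)$ with $vw\in F$, add a *bundle* of $r^R$ edges, joining each $(i,v,x)$ to $(i+1,w,\tau_{vw}x)$.

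The $\Phi=2r|F|r^R$ edges of type 4 have capacity one, and all others have capacity $\Phi+1$.

The layers, cyclic shifts and long paths follow Lee's test [14], which was in turn inspired by the gap examples of [3, 17]. The new ingredient is the edges of type 3. They force distances to be Lipschitz, so that Austin's theorem applies.

**Theorem 4.1** *Assume the Unique Games Conjecture. For every fixed $B>3600$, it is NP Hard to approximate Int Min BPC in undirected graphs within any factor smaller than $B/3600$.*

*Proof* Let $\kappa$ be given by Austin's theorem for $X=[\frac12,r+\frac12]$ and $\delta=1/200$. Put $\eta=1/(2\kappa^2(r+1)^2)$. This depends only on $B$, so $R$ is a constant and the construction is polynomial.

Suppose first that a labeling $\lambda$ satisfies at least a $1-\eta$ fraction of $F$. Cut all bundles of unsatisfied edges. In each other bundle, from $v$ to $w$, cut the edges with $x_{\lambda(v)}>r-9$. The total capacity is at most $(\eta+9/r)\Phi\le10\Phi/r$.

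Give node $(i,v,x)$ the potential $10i-x_{\lambda(v)}$, and interpolate along the paths of type 2. The potential changes by at most one across every remaining edge of types 2–4. It is negative on layer 0 and at least $9r\ge B$ on layer $r$. So we have a BPC of capacity at most $10\Phi/r$.

Now suppose that the game has value at most $\eta$. We show that every BPC $C$ has capacity at least $\Phi/40$. We may assume that $C$ has only edges of type 4. Let $f_{i,v}(x)$ be the distance from $s$ to $(i,v,x)$ after removing $C$, and let $m_{i,v}$ be the smallest median of $f_{i,v}$ on $[r]^R$. The edges of types 1 and 2 give
$$m_{0,v}=1,\qquad m_{r,v}\ge B,\qquad m_{i+1,v}\le m_{i,v}+10.$$

Call the bundle from $(i,v)$ to $(i+1,w)$ *steep* if $m_{i+1,w}-m_{i,v}\ge6$. For $vw\in F$, consider the $r$ integers
$$(m_{i+1,w}-m_{i,v})+(m_{i+1,v}-m_{i,w}),\qquad 0\le i<r.$$
Each is at most 20, and their sum is at least $2(B-1)\ge18(r-1)\ge15r$. At least $r/2$ of them therefore exceed 10. Thus every edge of $F$ has at least $r/2$ steep bundles.

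By the edges of type 3, $f_{i,v}$ is 1-Lipschitz in the maximum norm. Extend it to a 1-Lipschitz function on $X^R$ by $z\mapsto\min_x(f_{i,v}(x)+\|z-x\|_\infty)$. Let $z$ be uniform in $X^R$, and let $[z]$ be the nearest point of $[r]^R$. The extension at $z$ differs from $f_{i,v}([z])$ by at most $1/2$. Austin's theorem and Markov's inequality give a function $G_{i,v}$ of at most $\kappa$ coordinates with
$$\Pr\big(|G_{i,v}(z)-f_{i,v}([z])|>1\big)\le0.01.\tag{5}$$

Let $\Lambda_v$ be a non-empty set of at most $\kappa(r+1)$ labels containing the coordinates used by $G_{0,v},\dots,G_{r,v}$. Call $vw$ *matched* if $\rho_{vw}(\Lambda_v)$ meets $\Lambda_w$. Choosing each label uniformly from $\Lambda_v$ satisfies a matched edge with probability at least $2\eta$. Hence at most half of $F$ is matched.

Consider a steep bundle, from $(i,v)$ to $(i+1,w)$, of an unmatched edge. The formula for $\tau=\tau_{vw}$ also defines a measure-preserving map of $X^R$, and $[\tau z]=\tau[z]$ almost surely. The variables $G_{i,v}(z)$ and $G_{i+1,w}(\tau z)$ depend on disjoint sets of coordinates of $z$, so they are independent. By (5), each of the events
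$$G_{i,v}(z)\le m_{i,v}+1,\qquad G_{i+1,w}(\tau z)\ge m_{i+1,w}-1$$
has probability at least $0.49$. Using (5) again, with probability at least $0.49^2-0.02>1/5$ we have
$$f_{i+1,w}(\tau[z])-f_{i,v}([z])\ge m_{i+1,w}-m_{i,v}-4\ge2.$$
An edge whose ends differ in distance by at least two must belong to $C$. So $C$ contains at least a fifth of this bundle, and in total
$$|C|\ge\frac{|F|}2\cdot\frac r2\cdot\frac{r^R}5=\frac{\Phi}{40}.$$
The optimal values in the two cases differ by a factor of at least $r/400\ge B/3600$. □

Under the conjecture, and if P $\ne$ NP, Theorem 4.1 and [14] show that the ratio $B$ of [17] has the best possible order for Int Min BPC among all polynomial algorithms, in both undirected and directed graphs. For Int Max BPF, Corollary 3.9 shows that it does not. The true order of approximability of the flow problem for fixed $B$ remains open.

## References

1. Ajtai, M., Komlós, J., Szemerédi, E.: A note on Ramsey numbers. J. Comb. Theory Ser. A **29**, 354–360 (1980)
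2. Austin, T.: On the failure of concentration for the $\ell_\infty$-ball. Israel J. Math. **211**, 221–238 (2016); arXiv:1309.3315
3. Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., Skutella, M.: Length-bounded cuts and flows. ACM Trans. Algorithms **7**, Article 4 (2010)
4. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM **41**, 153–180 (1994)
5. Bley, A.: On the complexity of vertex-disjoint length-restricted path problems. Comput. Complex. **12**, 131–149 (2003)
6. Chlamtáč, E., Kolman, P.: How to cut a ball without separating: improved approximations for length bounded cut. In: Proceedings of APPROX/RANDOM (2020)
7. Cygan, M.: Improved approximation for 3-dimensional matching via bounded pathwidth local search. In: Proceedings of FOCS, pp. 509–518 (2013)
8. Fisher, M.L., Nemhauser, G.L., Wolsey, L.A.: An analysis of approximations for maximizing submodular set functions II. Math. Program. Study **8**, 73–87 (1978)
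9. Gale, D., Politof, T.: Substitutes and complements in network flow problems. Discret. Appl. Math. **3**, 175–186 (1981)
10. Guruswami, V., Khanna, S., Rajaraman, R., Shepherd, B., Yannakakis, M.: Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. J. Comput. Syst. Sci. **67**, 473–496 (2003)
11. Haeupler, B., Hershkowitz, D.E., Saranurak, T.: Maximum length-constrained flows and disjoint paths: distributed, deterministic and fast. arXiv:2111.01422
12. Itai, A., Perl, Y., Shiloach, Y.: The complexity of finding maximum disjoint paths with length constraints. Networks **12**, 277–286 (1982)
13. Khot, S.: On the power of unique 2-prover 1-round games. In: Proceedings of STOC, pp. 767–775 (2002)
14. Lee, E.: Improved hardness for cut, interdiction, and firefighter problems. In: Proceedings of ICALP (2017); arXiv:1607.05133
15. Lee, E., Svensson, O., Thiery, T.: Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831 (2024)
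16. Lovász, L., Neumann-Lara, V., Plummer, M.: Mengerian theorems for paths of bounded length. Period. Math. Hung. **9**, 269–276 (1978)
17. Mahjoub, A.R., McCormick, S.T.: Max Flow and Min Cut with bounded-length paths: complexity, algorithms, and approximation. Math. Program. Ser. B **124**, 271–284 (2010)
18. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
19. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. Preprint, arXiv:2612.07662 (2026)
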